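# Stability of the Altland–Zirnbauer Classes against Coulomb Repulsion in a Chaotic Andreev Dot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry classes $C$, $C$I, $D$ and $D$III were derived for independent quasiparticles. Altland and Zirnbauer asked whether, and on what time scale, the Coulomb interaction destroys the particle-hole coherence behind them. We add a density-density interaction to their Gaussian ensembles with $N$ orbitals. Its kernel is any positive semidefinite matrix with entries of at most about $N^c$ level spacings, where $c>0$ is a small absolute constant. This includes charging energies far above the level spacing. We prove that, with overwhelming probability, the exact many-body excitation spectrum agrees level by level with the noninteracting one. The agreement extends over about $N^{1/400}$ spacings, with an error of $O(N^{-1/200})$ spacings. The tunnelling density of states on the scale of the spacing is asymptotically unchanged, and low-energy states evolve freely well beyond the Heisenberg time. The proof uses no expansion in the interaction strength.

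## I. Introduction

Dyson's three ensembles [1] rest on symmetries that make sense for any many-body system. The four classes added by Altland and Zirnbauer [2] have a different origin. They rest on the particle-hole symmetry of the Bogoliubov–de Gennes (BdG) matrix, which is available only when the Hamiltonian is bilinear in the fermions.

Section II E of [2] points out the difficulty. A charging energy penalizes an extra electron and an extra hole alike, so it violates that symmetry. The authors expected Coulomb effects to cut off particle-hole coherence at long times, and their last open problem asks when this happens. The new level statistics lives on the scale of one level spacing, so it needs coherence up to the Heisenberg time. In an isolated normal dot, a charging energy of a few spacings already opens a Coulomb gap.

Physical arguments suggest that a dot with strong Andreev reflection behaves differently. Kurland, Aleiner and Altshuler [3] argued that only the basis-invariant part of an interaction survives in a chaotic dot; screening is included in [4]. Ostrovsky, Skvortsov and Feigel'man [5] found that the proximity minigap withstands charging energies well above the level spacing. On the rigorous side, the random phase approximation has been justified for the homogeneous mean-field Fermi gas [6,7]. Those theorems concern the correlation energy and collective excitations, and their errors are much larger than a level spacing. We know of no earlier proof that the level statistics of [2] survives a Coulomb repulsion.

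Here we give such a proof for the closed dot, for positive semidefinite interactions of up to $N^c$ level spacings. Such an interaction is not a small perturbation. The charge of the BCS state fluctuates by about $\sqrt N$, so even a charging energy of one spacing contributes about $N$ spacings to the energy of that state. We have to resolve a small fraction of one spacing.

The mechanism has two parts. First, after screening, the interaction acts on slow quasiparticles only through a one-body self-energy, of the GW form of Hedin [8]. Second, this self-energy is a BdG matrix of the same class and, at low energy, is almost invariant under changes of basis. In the four classes the only invariant BdG matrix is zero. The second part is a version of the argument of [3].

Section II states the result, and Sec. III reduces it to a deterministic theorem. That theorem is proved in Secs. IV–VI, and its hypotheses are verified for the four ensembles in Sec. VII. Section VIII lists what remains open. Elementary operator bounds are collected in the Appendix.

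## II. Interacting Random-Matrix Model

Consider $N$ orbitals $x$ with spin $s$, fermion operators $c_{xs}$, and densities $n_x=\sum_sc^\dagger_{xs}c_{xs}$. Let $\mathcal H$ be a $4N\times4N$ BdG matrix of class $C$, $C$I, $D$ or $D$III, drawn from the Gaussian density $\propto\exp(-\kappa_0N\,{\rm Tr}\,\mathcal H^2)$ of [2].

An event holds *with overwhelming probability* if it fails with probability $O(N^{-A})$ for every $A$. We fix the energy unit by taking the constant $\kappa_0$ so large that $\|\mathcal H\|\le1$ with overwhelming probability. The level spacing is then of order $1/N$, and the Heisenberg time of order $N$.

Up to a constant, the second quantization of $\mathcal H$ is
$$H_0=\sum_{j=1}^{2N}\lambda_ja_j^\dagger a_j,\qquad 0\le\lambda_1\le\dots\le\lambda_{2N}.$$
The interacting Hamiltonian is
$$H=H_0+V,\qquad V=\sum_{x,y}v_{xy}(n_x-1-q_x)(n_y-1-q_y),$$
where the real numbers $q_x$ are gate charges. The choice $v_{xy}=E_C$ is the charging energy. Let $E_0$ be the ground state energy of $H$, and put $\bar H=H-E_0$.

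Call a mode *slow* if $N\lambda_j\le M:=N^{1/40}$. The Fock space factors as $\mathcal F_<\otimes\mathcal F_>$ into the slow modes and the rest. Let $H_<=\sum_{\rm slow}\lambda_ja_j^\dagger a_j$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $v$ and $q$ be nonrandom, with $v$ real, symmetric and positive semidefinite, and*
$$\max_xv_{xx}\le N^{c-1},\qquad \sum_x|q_x|\le N^{1/4}.$$
*In each of the four classes the following statements hold with overwhelming probability.*

*(a) For some unit vector $\xi\in\mathcal F_>$ of definite fermion parity,*
$$\big\|(1+N\bar H)^{-1}-(1+NH_<)^{-1}\otimes|\xi\rangle\langle\xi|\big\|\le N^{-1/100}.\tag{1}$$

*(b) Let $\epsilon_k$ and $\epsilon_k^0$ be the eigenvalues of $N\bar H$ and $NH_0$, in increasing order and with multiplicity. If $\min(\epsilon_k,\epsilon_k^0)\le N^{1/400}$, then $|\epsilon_k-\epsilon_k^0|\le CN^{-1/200}$.*

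*(c) For all real $t$,*
$$\big\|(e^{-it\bar H}-e^{-itH_<})(1+N\bar H)^{-2}\big\|\le N^{-1/100}(2+|t|/N).$$

*(d) For every ground state of $H$ and every $F\in C_c^\infty(\mathbb R)$,*
$$\Big|\sum_{x,s}\big\langle c_{xs}F(N\bar H)c_{xs}^\dagger+c_{xs}^\dagger F(N\bar H)c_{xs}\big\rangle-\sum_jF(N\lambda_j)\Big|\le C_FN^{-1/200}.$$

The first sum in (d) tests the zero-temperature tunnelling density of states of the interacting dot, with electron and hole contributions added. Both sums are always at most $2N\|F\|_\infty$ in modulus, so (d) may be averaged over the ensemble. In the normalization of [2], the limiting mean density therefore remains $1-\sin(2\pi\omega)/2\pi\omega$ in class $C$ and $1+\sin(2\pi\omega)/2\pi\omega$ in class $D$.

The pairing field is essential. Without it the charging term commutes with $H_0$, and the lowest addition and removal energies sum to at least $2E_C$.

## III. Dynamical Input

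Until Sec. VII nothing is random. Let $e_{\pm j}$ be orthonormal eigenvectors with $\mathcal He_{\pm j}=\pm\lambda_je_{\pm j}$, exchanged by the antiunitary particle-hole conjugation $\mathcal C$. Define the linear map $\psi$ by $\psi(e_j)=a_j^\dagger$ and $\psi(e_{-j})=a_j$. Then $\|\psi(u)\|\le\|u\|$ and $\psi(u)^\dagger=\psi(\mathcal Cu)$.

A *quadratic* operator $Y$ is a fermion bilinear plus a constant. Its matrix $m(Y)$ is defined by $[Y,\psi(u)]=\psi(m(Y)u)$. We write $|0\rangle$ for the vacuum of the $a_j$, and
$$\Pi_\sigma=\mathbf 1(|\mathcal H|\le\sigma),\qquad P_\sigma=\mathbf 1(\bar H\le\sigma).$$

We allow any interaction given by a finite sum
$$V=\sum_rp_r\phi_r^2,\qquad p_r>0,\quad\sum_rp_r\le1,$$
with Hermitian quadratic $\phi_r$, and put $f_r=m(\phi_r)$. The first two assumptions involve a parameter $L\ge\log N$ and are required for all $\sigma\ge1/N$:

**(A1)** $\|\mathcal H\|\le1$ and ${\rm rank}\,\Pi_\sigma\le LN\sigma$.

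**(A2)** $\|\Pi_\sigma f_r\Pi_\sigma\|\le L\sqrt{\sigma/N}$ and $|\langle0|\phi_r|0\rangle|\le LN^{-1/4}$ for all $r$.

Throughout, $N$ is large, and $a\lesssim b$ means $a\le L^Cb$ with an absolute constant $C$. This absorbs logarithms and sums over dyadic scales. The symbol $O(b)$ denotes a number or operator of norm $\lesssim b$.

The third assumption concerns the self-energy, which we now define. On $\ell^2(\{j<k\})$ let $\Omega$ be multiplication by $\lambda_j+\lambda_k$, and let $(b_r)_{jk}=\langle e_j,f_re_{-k}\rangle$. By (A1) and (A2),
$$\|f_r\|\lesssim N^{-1/2},\qquad\|\mathbf 1(\Omega\le\sigma)b_r\|\le\|\Pi_\sigma f_r\Pi_\sigma\|_{\rm HS}\lesssim\sigma .$$
For real $\nu$ with $|\nu|\ge1/N$ put $h_r=(\Omega-i\nu)^{-1}b_r$. Summation over dyadic ranges of $\Omega$ gives
$$\|h_r\|\lesssim(1+|\nu|)^{-1},\qquad\|(\Omega+1/N)^{-1/2}h_r\|\lesssim|\nu|^{-1/2}.\tag{2}$$
With $p={\rm diag}(p_r)$, define the real matrices
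$$\chi_{rs}(\nu)=2\,{\rm Re}\langle b_s,h_r\rangle,\qquad\varepsilon=1+2\chi p,\qquad D=\varepsilon^{-1}\chi.$$

The inverse exists for any strength of the repulsion. Indeed, ${\rm Re}(\Omega-i\nu)^{-1}\ge0$, so the quadratic form of $\chi$ is nonnegative and $\varepsilon^{-1}$ is a contraction on $\ell^2(p)$. If $\varepsilon x=y$, then $x=y-2\chi px$ gives $\|x\|_\infty\lesssim\|y\|_\infty$. Hence
$$\sum_s|(\varepsilon^{-1})_{rs}|\lesssim1,\qquad|D_{rs}(\nu)|\lesssim(1+|\nu|)^{-1}.\tag{3}$$

Unless limits are given, integrals over $\nu$ run over $|\nu|\ge1/N$, symmetrically at infinity. Put
$$\vartheta(x)=\frac1\pi\int\frac{d\nu}{x\pm i\nu}=\frac2\pi\arctan Nx,$$
$$\Lambda_r=f_r\vartheta(\mathcal H)-\frac2\pi\sum_sp_s\int D_{rs}(\nu)f_s(\mathcal H+i\nu)^{-1}d\nu,\qquad\Sigma=\sum_rp_r\Lambda_rf_r.\tag{4}$$
Then $\|\Lambda_r\|\lesssim N^{-1/2}$ and $\|\Sigma\|\lesssim N^{-1}$. So $\Sigma$ could be as large as a level spacing, or larger. We assume that it is smaller at low energy:

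**(A3)** $\|\Pi_{\omega_0}\Sigma\Pi_{\omega_0}\|\le LN^{-21/20}$, where $\omega_0=N^{-4/5}$.

**Theorem 2.** *Under (A1)–(A3), the left side of (1) is $\lesssim N^{-1/80}$ for some unit vector $\xi$ of definite parity.*

The statement is trivial unless $L$ is below a small power of $N$, so we assume that it is.

One more piece of notation is needed. Put $K=1+H_0$. We write $X=\mathcal O(b)$ if $X$ changes $H_0$ by at most an absolute constant and $\|XK^{-m}\|\lesssim b$ for some absolute $m$. Decomposing into unit windows of $K$ shows that this property passes to adjoints and that $\mathcal O(b)\mathcal O(b')=\mathcal O(bb')$. Finally, let $B(h)^\dagger=\sum_{j<k}h_{jk}a_j^\dagger a_k^\dagger$.

**Lemma 1.** *Assume (A1) and (A2).*

1. *A quadratic $Y$ with $\langle0|Y|0\rangle=0$ is $\mathcal O(N^{1/4}\|m(Y)\|_{\rm HS})$.*
2. *$B(h)=\mathcal O(\|(\Omega+1/N)^{-1/2}h\|)$.*
3. *$\|\phi_rK^{-1/2}\|\lesssim1$ and $\phi_r=B(b_r)+B(b_r)^\dagger+\mathcal O(N^{-1/4})$.*
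4. *$0\le E_0\lesssim1$. If $X=\mathcal O(b)$, then $\|XP_4\|+\|P_4X\|\lesssim b$.*

The proof is in the Appendix. Assumption (A3) is not used before the end of Sec. V.

## IV. Collective Modes

### A. Screening

We start from the equation of motion for fermion pairs, which goes back to Sawada [9].

**Lemma 2.** *For $|\nu|\ge1/N$ there are quadratic operators $Z_r=Z_r(\nu)$ such that*
$$[H,Z_r]-i\nu Z_r=\phi_r+\mathcal O(N^{-1/4}),\tag{5}$$
$$[\phi_s,Z_r]=D_{rs}(\nu)+\mathcal O\big(N^{-1/4}(1+|\nu|)^{-1}\big),\tag{6}$$
$$Z_r=\mathcal O(|\nu|^{-1/2}),\qquad\|m(Z_r)\|\lesssim N^{-1/2}|\nu|^{-1}.\tag{7}$$

*Proof.* Let $X_r=B(h_r)^\dagger-B(h_r)$. Then
$$[H_0,X_r]-i\nu X_r=B(b_r)+B(b_r)^\dagger.$$
The commutator $[\phi_s,X_r]$ is quadratic and has vacuum expectation $\chi_{rs}$. Its matrix $[f_s,m(X_r)]$ has Hilbert–Schmidt norm $\lesssim N^{-1/2}\|h_r\|$. By (2) and Lemma 1,
$$[\phi_s,X_r]=\chi_{rs}+\mathcal O\big(N^{-1/4}(1+|\nu|)^{-1}\big).$$
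Since $[V,X_r]=\sum_sp_s\{\phi_s,[\phi_s,X_r]\}$, we obtain
$$[H,X_r]-i\nu X_r=\sum_s\varepsilon_{rs}\phi_s+\mathcal O(N^{-1/4}).$$
Set $Z_r=\sum_s(\varepsilon^{-1})_{rs}X_s$. Then (5) and (6) follow from (3). The first part of (7) follows from (2), (3) and Lemma 1.

For the second part, extend $b_r$ and $h_r$ to antisymmetric matrices and put $\lambda={\rm diag}(\lambda_j)$. For $\pm\nu>0$,
$$h_r=\pm i\int_0^\infty e^{-|\nu|t}e^{\mp it\lambda}b_re^{\mp it\lambda}dt.$$
The operator norm of $h_r$ is therefore at most $\|f_r\|/|\nu|$. ∎

Taking $\nu=\sigma$ in (5) shows that the charge fluctuations are small between low-energy states:
$$\|P_\sigma\phi_rP_\sigma\|\lesssim\sigma^{1/2}+N^{-1/4}\lesssim\sigma^{1/4}\qquad(1/N\le\sigma\le4).\tag{8}$$

### B. Can the repulsion close a gap?

The next lemma will exclude low-lying states that have no free counterpart.

**Lemma 3.** *If $\lambda_1\ge\mu:=N^{-1/5}$, then $H$ has a nondegenerate ground state and a gap of at least $\mu/2$.*

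*Proof.* Fix $r$ and write $\phi=\phi_r$, $Z=Z_r$. Let $\Psi$ be a normalized eigenvector of $H$ with eigenvalue $E\le E_0+1$. Let $S_\Psi$ be the spectral measure of $H-E$ in the vector $\phi\Psi$. For $\nu\geq 1/N$, (5) gives
$$Z|\Psi\rangle=(H-E-i\nu)^{-1}\phi|\Psi\rangle,\qquad\langle\Psi|Z=-\langle\Psi|\phi(H-E+i\nu)^{-1},$$
both up to $O(N^{-1/4}/\nu)$. Inserting these in (6), we find
$$\int\frac{2\omega}{\omega^2+\nu^2}\,S_\Psi(d\omega)=D_{rr}(\nu)+O(N^{-1/4}/\nu).$$
Integrate against $d\nu/\pi$ from $1/N$ to $N$. It follows that $\int g\,dS_\Psi$ is independent of $\Psi$ up to $O(N^{-1/4})$, where
$$g(\omega)=\tfrac2\pi\big(\arctan N\omega-\arctan(\omega/N)\big)\le1.$$
For every such $\Psi$ we have $\langle\phi^2\rangle_\Psi\ge\int g\,dS_\Psi$.

For a ground state $\Psi_0$ this inequality is nearly an equality. The measure is then supported on $\omega\ge0$, where $1-g\le\min(1,1/N\omega)+\omega/N$. By (8), $S_{\Psi_0}([0,\sigma])\lesssim\sigma^{1/2}$ for $1/N\le\sigma\le4$. By Lemma 1, its mass and first moment are $\lesssim1$. Hence $\int(1-g)\,dS_{\Psi_0}\lesssim N^{-1/2}$, and
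$$\langle\phi_r^2\rangle_\Psi-\langle\phi_r^2\rangle_{\Psi_0}\ge-L^CN^{-1/4}.\tag{9}$$

The Hamiltonians $H_0+tV$ with $0<t\le1$ satisfy (A1) and (A2) with the same $L$. Their ordered eigenvalues are continuous and piecewise analytic in $t$. Let $\Delta(t)$ be the difference of the lowest two. By (9) and the Hellmann–Feynman formula, $\Delta'(t)\ge-L^CN^{-1/4}$ for almost every $t$ with $\Delta(t)\le1$. Since $\Delta(0)\ge\mu$, we get $\Delta(1)\ge\mu-L^CN^{-1/4}\ge\mu/2$. ∎

## V. Quasiparticles

### A. Infrared bounds

The exact equation of motion of a fermion is
$$[\bar H,\psi(u)]=\psi(\mathcal Hu)+T(u),\qquad T(u)=\sum_rp_r\{\phi_r,\psi(f_ru)\}.\tag{10}$$
Lemma 1 gives $T(u)=\mathcal O(N^{-1/2}\|u\|)$. We need a bound well below $1/N$.

Our tool is a form of the pull-through formula of field theory (see e.g. [10]). Let $P'$ and $P''$ be spectral projections of $\bar H$ on which $\bar H\ge E'$ and $\bar H\le E''$, respectively. Let $\Pi$ be a projection commuting with $\mathcal H$ on which $\mathcal H\le E$. If $\gamma=E'-E''-E>0$, then for $u=\Pi u$,
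$$\|P'\psi(u)P''\|\le\frac{\|u\|}{\gamma}\sup_{u'=\Pi u',\ \|u'\|\le1}\|P'T(u')P''\|.\tag{11}$$
Indeed, by (10), $P'\psi(u)P''=\int_0^\infty P'e^{-t\bar H}T(e^{t\mathcal H}u)e^{t\bar H}P''\,dt$.

Define
$$\rho(\omega)=\sup\{\|P_\omega T(u)P_\omega\|:u=\Pi_\omega u,\ \|u\|\le1\}.$$

**Lemma 4.** *For $1/N\le\omega\le4$,*
$$\rho(\omega)\lesssim N^{-1/2}\omega^{3/4}+N^{-1}.\tag{12}$$

*Proof.* The bound $\rho\lesssim N^{-1/2}$ settles $\omega\ge1$. For $\omega\le1$ and any vector $w$ we claim that
$$\|P_\omega\{\phi_r,\psi(w)\}P_\omega\|\lesssim\omega^{1/4}\|\Pi_{2\omega}w\|+N^{-1/2}\|w\|+\sup_{\omega\le\sigma\le4}\sigma^{-3/4}\rho(\sigma)\|\Pi_\sigma w\|.\tag{13}$$
By splitting $w$ and taking adjoints, we may assume that $\psi(w)$ contains only annihilation operators. Since $\{\phi_r,\psi(w)\}=2\phi_r\psi(w)-\psi(f_rw)$, it suffices to bound $P_\omega\phi_r\psi(w)P_\omega$.

Use the scales $2\omega,4\omega,\dots,\sigma_*$, where $\sigma_*\in[2,4)$. Decompose $w$ into $\Pi_{2\omega}w$ and the shells $(\Pi_\sigma-\Pi_{\sigma/2})w$. Between $\phi_r$ and $\psi$, decompose the identity into $P_{2\omega}$, the shells $P_\sigma-P_{\sigma/2}$, and $1-P_{\sigma_*}$. There are three kinds of terms.

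- If both scales equal $2\omega$, (8) gives the first term of (13).
- For $1-P_{\sigma_*}$, apply (11) with $\gamma\ge1$ and $T=\mathcal O(N^{-1/2})$. This gives the second term.
- Otherwise let $\sigma\ge4\omega$ be the larger of the two scales. Then (11) applies with $\gamma\ge\sigma/2-\omega\ge\sigma/4$. It bounds the $\psi$ factor by $4\rho(\sigma)\|\Pi_\sigma w\|/\sigma$, while the $\phi_r$ factor is $\lesssim\sigma^{1/4}$ by (8).

This proves (13). Now take $w=f_ru$ with $u=\Pi_\omega u$ and $\|u\|\le1$. By (A2), $\|\Pi_\sigma w\|\lesssim\sqrt{\sigma/N}$ for $\sigma\ge\omega$. Thus
$$\rho(\omega)\lesssim N^{-1/2}\omega^{3/4}+N^{-1}+N^{-1/2}\sup_{\omega\le\sigma\le4}\sigma^{-1/4}\rho(\sigma).$$
Inserting $\rho\lesssim N^{-1/2}$ gives $\rho(\omega)\lesssim N^{-1/2}\omega^{3/4}+N^{-1}\omega^{-1/4}$. Inserting this once more gives (12). ∎

We record three consequences, for $1/N\le\omega\le1$. Substituting (12) in (13) gives, for every $w$,
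$$\|P_\omega\{\phi_r,\psi(w)\}P_\omega\|\lesssim\omega^{1/4}\|w\|.\tag{14}$$
If $\|\Pi_\sigma w\|\lesssim\sqrt{\sigma/N}$ for all $\sigma\ge\omega$, the same substitution gives
$$\|P_\omega\{\phi_r,\psi(w)\}P_\omega\|\lesssim N^{-1/2}\big(\omega^{3/4}+\|w\|\big).\tag{15}$$
Finally, let $\lambda_j>2\omega$. Apply (11) to $a_jP_\omega$, with a dyadic decomposition on the left that starts at $P_{\lambda_j}$. By (12), $\|a_jP_\omega\|\lesssim N^{-1/2}\lambda_j^{-1/4}+(N\lambda_j)^{-1}$. Summing with (A1),
$$\sum_{2\omega<\lambda_j\le\mu}\|a_jP_\omega\|^2\lesssim\mu^{1/2}+(N\omega)^{-1}.\tag{16}$$

### B. Self-energy

We next identify the term of order $1/N$ in (12).

**Lemma 5.** *Let $P=P_{\omega_0}$. If $u=\Pi_{\omega_0}u$ and $\|u\|\le1$, then*
$$\|P\,(T(u)-\psi(\Sigma u))\,P\|\lesssim N^{-21/20}.$$

*Proof.* Fix $r$, write $\phi=\phi_r$ and $Z=Z_r(\nu)$, and put $\tau=N^{-1/10}$. We must compare $P\{\phi,\psi(f_ru)\}P$ with $P\psi(\Lambda_rf_ru)P$.

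The vector $\Pi_\tau f_ru$ has norm $\lesssim\sqrt{\tau/N}$. By (15) and $\|\Lambda_r\|\lesssim N^{-1/2}$, it contributes $O(N^{-21/20})$ to both expressions. It remains to treat $w=(1-\Pi_\tau)f_ru$.

Let $w_\nu=(\mathcal H+i\nu)^{-1}w$, so that $\|w_\nu\|\lesssim N^{-1/2}/(\tau+|\nu|)$. We evaluate
$$J=\frac1\pi\int P\,[Z,T(w_\nu)]\,P\,d\nu$$
in two ways. Each time, the error in the integrand will be $O(N^{-3/4}\|w_\nu\|/|\nu|)$, which integrates to $O(N^{-23/20})$.

*First evaluation.* Expanding the commutator,
$$[Z,T(w_\nu)]=\sum_sp_s\Big(\{[Z,\phi_s],\psi(f_sw_\nu)\}+\{\phi_s,\psi(m(Z)f_sw_\nu)\}\Big).$$
By (6), (7) and (4),
$$J=P\psi\big(\Lambda_rw-f_r\vartheta(\mathcal H)w\big)P+O(N^{-23/20}).\tag{17}$$

*Second evaluation.* We have $\|\bar HP\|\le\omega_0$ and $\omega_0|\nu|^{-1/2}\le N^{-1/4}$. So (5) and (7) give
$$ZP=(\bar H-i\nu)^{-1}\phi P,\qquad PZ=-P\phi(\bar H+i\nu)^{-1},$$
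up to $O(N^{-1/4}/|\nu|)$. Likewise (10) gives
$$T(w_\nu)P=(\bar H+i\nu)\psi(w_\nu)P-\psi(w)P,$$
$$PT(w_\nu)=-P\psi(w_\nu)(\bar H-i\nu)-P\psi(w),$$
up to $O(\omega_0\|w_\nu\|)$. Substitute first for $Z$, using $T(w_\nu)=\mathcal O(N^{-1/2}\|w_\nu\|)$, and then for $T$. Within the stated error the integrand becomes
$$P\phi(\bar H+i\nu)^{-1}\psi(w)P+P\psi(w)(\bar H-i\nu)^{-1}\phi P-P\psi(f_rw_\nu)P.$$
Hence
$$J=P\phi\,\vartheta(\bar H)\psi(w)P+P\psi(w)\vartheta(\bar H)\phi P-P\psi(f_r\vartheta(\mathcal H)w)P+O(N^{-23/20}).\tag{18}$$

We now replace $\vartheta(\bar H)$ by $1$. For $x\ge0$ we have $0\le1-\vartheta(x)\le\min(1,1/Nx)$. A dyadic decomposition and (8) therefore give $\|P\phi(1-\vartheta(\bar H))\|\lesssim\omega_0^{1/4}$.

Since $w$ is supported on $|\mathcal H|>\tau$, (11) gives $\|P_{\tau/2}\psi(w)P\|\lesssim1/N\tau$. For the creation part of $\psi(w)$ one applies (11) to the adjoint. On the range of $1-P_{\tau/2}$ we use $1-\vartheta\le2/N\tau$ instead. Altogether
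$$\|P\phi(1-\vartheta(\bar H))\psi(w)P\|\lesssim(\omega_0^{1/4}+\|w\|)/N\tau\lesssim N^{-11/10}.$$
The second term of (18) is treated by taking adjoints. Comparing (17) and (18), we get
$$P\{\phi,\psi(w)\}P=P\psi(\Lambda_rw)P+O(N^{-11/10}).$$
Summation over $r$ with weights $p_r$ finishes the proof. ∎

From now on assume (A3), and put $R=(1+N\bar H)^{-1}$.

**Lemma 6.** *If $u=\Pi_{\omega_0}u$ and $\|u\|\le1$, then $N\|RT(u)R\|\lesssim N^{-1/20}$.*

*Proof.* On both sides of $T(u)$ decompose the identity into $P_{\omega_0/2}$, dyadic shells up to some $\sigma_*\in[2,4)$, and $1-P_{\sigma_*}$.

If both projections are $P_{\omega_0/2}$, Lemma 5 replaces $T(u)$ by $\psi(\Sigma u)$. The part $\Pi_{\omega_0}\Sigma u$ is covered by (A3). Split the rest of $\Sigma u$ into dyadic shells and apply (11) or its adjoint. By (12), it contributes
$$\lesssim N\|\Sigma\|\sup_{\omega_0\le\sigma\le4}\rho(\sigma)/\sigma\lesssim N^{-1/5}.$$

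If the higher of the two projections is the shell of scale $\sigma\ge\omega_0$, then $R\le2/N\sigma$ on it. The contribution is at most $2\rho(\sigma)/\sigma\lesssim N^{-1/5}$.

On the range of $1-P_{\sigma_*}$ we have $R\le1/N$. Also $\|T(u)K^{-1/2}\|\lesssim N^{-1/2}$ and $K\le1+E_0+\bar H$, so $\|T(u)R\|\lesssim N^{-1/2}$. The same holds for $RT(u)$. These terms contribute $O(N^{-1/2})$. ∎

## VI. Spectral Statistics

### A. Factorization of the low-energy space

We now prove Theorem 2. Put $\delta=N^{-1/80}$.

*Step 1: exchange with auxiliary modes.* Swapping with auxiliary systems is a standard way to extract a tensor factor in quantum information (see e.g. [11]). For each of the $\lesssim M$ slow modes, adjoin a new fermion mode $\alpha_j$. With sums over slow $j$, put
$$H_\alpha=\sum\lambda_j\alpha_j^\dagger\alpha_j,\qquad\mathbf R=(1+N\bar H+NH_\alpha)^{-1},$$
$$A=\sum(\alpha_j^\dagger a_j-a_j^\dagger\alpha_j),\qquad S=e^{\pi A/2}.$$
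Then $Sa_jS^\dagger=\alpha_j$ and $S\alpha_jS^\dagger=-a_j$. Since $A$ commutes with $H_0+H_\alpha$,
$$[\bar H+H_\alpha,A]=\sum\big(\alpha_j^\dagger T(e_{-j})-T(e_j)\alpha_j\big).$$
The operator $R$ commutes with the $\alpha_j$, and $\|R^{-1}\mathbf R\|\le1$. Lemma 6 therefore gives $\|[\mathbf R,A]\|\lesssim MN^{-1/20}=\delta^2$, and so $\|[\mathbf R,S]\|\lesssim\delta^2$.

Let $Q$ and $Q_\alpha$ project on the vacuum of the slow modes and of the auxiliary modes, respectively. Since $SQ_\alpha S^\dagger=Q$,
$$Q\mathbf RQ=S\,RQ_\alpha\,S^\dagger+O(\delta^2).\tag{19}$$

*Step 2: emptying the slow modes leaves only one state.* Consider
$$H'=\sum_j\max(\lambda_j,\mu)a_j^\dagger a_j+V.$$
It satisfies (A1) and (A2). By Lemma 3 it has a unique ground state $\Xi$ and a gap of at least $\mu/2$. Being unique, $\Xi$ has definite parity. Moreover
$$H\le H'\le H+\mu\sum_{\lambda_j\le\mu}a_j^\dagger a_j.$$
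Let $\omega=M/2N$, and let $\Psi$ be a unit vector in the range of $P_\omega$. These facts imply
$$\frac\mu2\big\|(1-|\Xi\rangle\langle\Xi|)Q\Psi\big\|^2\le\langle Q\Psi,\bar HQ\Psi\rangle+\mu\sum_{2\omega<\lambda_j\le\mu}\|a_j\Psi\|^2.$$

The factors of $Q=\prod(1-a_j^\dagger a_j)$ are projections commuting with $H_0$. The Leibniz rule gives $[\bar H,Q]=\mathcal O(MN^{-1/2})$. So the first term on the right is $\lesssim\omega+MN^{-1/2}$. Using (16) for the second,
$$\|(1-|\Xi\rangle\langle\Xi|)QP_\omega\|^2\lesssim MN^{-3/10}+N^{-1/10}+M^{-1}\lesssim\delta^2.\tag{20}$$

*Step 3: identification.* For $x\ge0$ let $R_x=(1+N\bar H+x)^{-1}$. Since $R_x=P_\omega R_xP_\omega+O(1/M)$, (20) gives, uniformly in $x$,
$$QR_xQ=r_x|\Xi\rangle\langle\Xi|+O(\delta),\qquad r_x=\langle\Xi,QR_xQ\,\Xi\rangle.\tag{21}$$

The operator $Q\mathbf RQ$ is the direct sum of the $QR_xQ$ over the eigenvalues $x$ of $NH_\alpha$. By (19) its norm is $1+O(\delta^2)$. As $R_x\le R_0$, this forces $r_0=1+O(\delta)$. The inequalities $R_0/(1+x)\le R_x\le1/(1+x)$ then give $r_x=(1+x)^{-1}+O(\delta)$.

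Multiplying (21) at $x=0$ by $1-Q$ shows that $\|(1-Q)\Xi\|\lesssim\delta$. Write $Q\Xi/\|Q\Xi\|=|0\rangle_<\otimes\xi$ and $P_\xi=1\otimes|\xi\rangle\langle\xi|$. We have shown that
$$Q\mathbf RQ=QP_\xi(1+NH_\alpha)^{-1}+O(\delta).$$
Since $\xi$ has definite parity, $P_\xi$ is an even operator in the modes that are not slow. It therefore commutes with all slow and auxiliary fermions, and with $S$. Conjugating by $S^\dagger$ and using (19),
$$RQ_\alpha=Q_\alpha P_\xi(1+NH_<)^{-1}+O(\delta).$$
Restriction to the auxiliary vacuum proves Theorem 2. ∎

### B. Levels, time evolution and tunnelling

Suppose that (A1)–(A3) hold with $L$ a sufficiently small power of $N$. Then Theorem 2 gives (a) of Theorem 1. We deduce the other parts, writing $R'=P_\xi(1+NH_<)^{-1}$.

*Part (b).* The operator $(1+NH_0)^{-1}$ is within $1/M$ of an operator unitarily equivalent to $R'$. By (a) and the min-max principle,
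$$|(1+\epsilon_k)^{-1}-(1+\epsilon_k^0)^{-1}|\le2N^{-1/100}$$
for all $k$. This implies (b).

*Part (c).* We have $NR'(\bar H-H_<)R=P_\xi(R'-R)$. Duhamel's formula gives
$$\|R'e^{-it\bar H}R-e^{-itH_<}R'R\|\le\|R'-R\|\,|t|/N.$$
Replacing $R'$ by $R$ in both terms gives (c).

*Part (d).* Constants may now depend on $F$. The sum over $x,s$ is a trace over the BdG space, so it equals $\sum_jt_j$, where
$$t_j=\langle a_jF(N\bar H)a_j^\dagger+a_j^\dagger F(N\bar H)a_j\rangle.$$
The function $y\mapsto F(1/y-1)$ is smooth on $[0,1]$ and vanishes near $0$. Smooth functions are operator Lipschitz, so $F(N\bar H)=P_\xi F(NH_<)+O(\delta)$. In a ground state $\langle R\rangle=1$, and hence
$$\langle1-P_\xi\rangle+\langle\min(1,NH_<)\rangle\lesssim\delta.$$
For slow $j$ it follows that
$$t_j=\big\langle P_\xi\big[a_ja_j^\dagger F(NH_<+N\lambda_j)+a_j^\dagger a_jF(NH_<-N\lambda_j)\big]\big\rangle+O(\delta).$$
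The square bracket differs from $F(N\lambda_j)$ by at most $C_F\min(1,NH_<)$, because $\lambda_j\le H_<$ when mode $j$ is occupied. Thus $t_j=F(N\lambda_j)+O(\delta)$. We use this for $N\lambda_j\le N^{1/160}$, at a total cost of $O(N^{-1/160})$.

For the remaining $j$ and large $N$, we have $F(N\lambda_j)=0$ and $|t_j|\le C_F\|P_\omega a_jP_\omega\|^2$ with $\omega=C_F/N$. The modes with $\lambda_j\le\mu$ contribute $O(N^{-1/160})$, by (16) applied at the scale $N^{1/160}/2N$. For $\lambda_j>\mu$, (11) and (14) give $\|P_\omega a_jP_\omega\|\lesssim N^{-3/4}/\mu$. These modes contribute $O(N^{-1/10})$, and (d) follows. ∎

## VII. Random-Matrix Ensembles

To finish the proof of Theorem 1, we verify (A1)–(A3) with overwhelming probability, with $L=N^{Cc}$ for an absolute $C$. It then suffices to choose $c$ small. In this section $\lesssim$ allows factors $N^{Cc}$.

### A. Level counting

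By [2], the squares $y_k$ of the distinct positive eigenvalues of $\mathcal H$ have joint density proportional to
$$\prod_{i<j}|y_i-y_j|^\beta\prod_ky_k^{(\alpha-1)/2}e^{-\kappa Ny_k}.$$
Here $\beta\ge1$, $\alpha\ge0$ and $\kappa>0$ are constants, and there are at most $2N$ variables. Almost surely there are no zero modes.

We integrate by parts against a high moment, as in [12]. Put $s_k=\sigma^2/(y_k+\sigma^2)$ and $X=\sum s_k$, so that ${\rm rank}\,\Pi_\sigma\le8X$. The vector field $\sigma^2\sum(1-s_k)\partial_{y_k}$ produces no boundary terms, and gives
$$\mathbb E\,X^n\Big[\sum s_k^2+\beta\sum_{i<j}s_is_j+\frac{\alpha-1}2X-\kappa N\sigma^2\sum(1-s_k)\Big]=n\,\mathbb E\,X^{n-1}\sum(1-s_k)s_k^2.$$
The first two terms in the bracket sum to at least $X^2/2$. Hence
$$\mathbb EX^{n+2}\le\mathbb EX^{n+1}+(4\kappa N^2\sigma^2+2n)\,\mathbb EX^n.$$
Hölder's inequality gives $\|X\|_{n+2}\le C_nN\sigma$ for $\sigma\ge1/N$. Markov's inequality on dyadic scales proves (A1).

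### B. Matrix elements of the charge

Assume $v\ne0$. Let $\zeta$ be a centered Gaussian vector with covariance $v$, and put $\bar v=\mathbb E\|\zeta\|_\infty^2\lesssim1/N$. Then $v/\bar v$ is an average of matrices $zz^{\rm T}$ with $\|z\|_\infty=1$. By Carathéodory's theorem it is a convex combination $\sum p_rz_rz_r^{\rm T}$ of at most $N^2+1$ of them. So $V=\sum p_r\phi_r^2$, with
$$\phi_r=\sqrt{\bar v}\sum_xz_{r,x}(n_x-1-q_x),\qquad\|f_r\|=\sqrt{\bar v}\lesssim N^{-1/2}.$$

The ensemble is invariant under a group $\mathcal G$ of unitaries that commute with the defining symmetries. It is ${\rm SO}(4N)$, ${\rm Sp}(2N)$, ${\rm U}(2N)$ or ${\rm U}(N)$ for $D$, $C$, $D$III or $C$I, respectively [2]. We can write $\mathcal H=U\mathcal H_dU^\dagger$. Here $\mathcal H_d$ belongs to the class and is block diagonal in the orbital index, with levels in increasing order. The matrix $U$ is Haar distributed on $\mathcal G$ and independent of $\mathcal H_d$.

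Condition on $\mathcal H_d$ and conjugate everything by $U^\dagger$. The $\Pi_\sigma$ become fixed, and $f_r$ becomes $\tilde f_r=U^\dagger f_rU$.

We use concentration of Haar measure [13, Theorem 5.17]. A real function on one of these groups that is $\ell$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by $t$ with probability at most $2e^{-c'Nt^2/\ell^2}$, with $c'>0$ absolute.

Let $\Phi(U)$ be matrix valued and $\ell$-Lipschitz into the operator norm, and let $\Pi$ be a fixed projection of rank $k$. A net of size $e^{Ck}$ on the unit sphere of its range gives
$$\|\Pi(\Phi-\mathbb E\Phi)\Pi\|\lesssim\ell\sqrt{k/N}\tag{22}$$
with overwhelming probability. This holds simultaneously for polynomially many choices of $\Phi$ and $\Pi$.

The rotations $\exp\big[\theta\sum_x(c_{x\uparrow}^\dagger c_{x\downarrow}^\dagger-c_{x\downarrow}c_{x\uparrow})\big]$ commute with time reversal and spin rotations. They therefore define elements of $\mathcal G$ in all four classes. At $\theta=\pi/2$ they reverse every $n_x-1$. Hence
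$$\mathbb E\tilde f_r=0.\tag{23}$$
For the charging energy, this is the step that fails in a normal dot. Equations (22) and (23), on dyadic scales, give the first part of (A2).

For the second part,
$$|\langle0|\phi_r|0\rangle|\le\tfrac12\big|{\rm Tr}\,\tilde f_r\mathbf 1(\mathcal H_d<0)\big|+\sqrt{\bar v}\sum_x|q_x|.$$
The trace has mean zero and Lipschitz constant at most $2\|f_r\|_{\rm HS}\lesssim1$, so it is $O(N^{-1/2})$. The last term is $O(N^{-1/4})$.

### C. Symmetry of the self-energy

We first show that $\Sigma$ belongs to the same class as $\mathcal H$. Since $2Dp=1-\varepsilon^{-1}$, (4) can be written
$$\Sigma=\frac1\pi\sum_{r,s}\int W_{rs}(\nu)f_s(\mathcal H+i\nu)^{-1}f_r\,d\nu,\qquad W=(p^{-1}+2\chi)^{-1}.$$
The matrix $W$ is real, and $\chi(-\nu)=\chi(\nu)^{\rm T}$. Hence $\Sigma$ is Hermitian. Conjugation by $\mathcal C$ reverses each of the three operator factors, so $\mathcal C\Sigma\mathcal C=-\Sigma$. Spin rotations commute with the $f_r$, so they commute with $\Sigma$ whenever they commute with $\mathcal H$.

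Time reversal also commutes with the $f_r$. Suppose that it commutes with $\mathcal H$. The expression
$$\chi_{rs}(\nu)={\rm Re}\sum_{j,k>0}\frac{\overline{\langle e_j,f_se_{-k}\rangle}\,\langle e_j,f_re_{-k}\rangle}{\lambda_j+\lambda_k-i\nu}$$
does not depend on the choice of eigenbases. Passing to the time-reversed bases conjugates the numerators. Thus $\chi$ and $W$ are even in $\nu$, and $\Sigma$ is time-reversal invariant.

Now return to the frame of $\mathcal H_d$. Let $\Pi'$ project on the first $k\ge2$ orbitals, with $k\lesssim N\omega_0$ chosen so that $\Pi'\ge\Pi_{\omega_0}$. It commutes with $\mathcal H_d$. Let $\mathcal G'\subset\mathcal G$ be the group of the same type acting on these orbitals only.

By (4), $\Pi'\Sigma\Pi'$ is a superposition of the matrices $\Pi'\tilde f_sG\tilde f_r\Pi'$, where $G$ is $\vartheta(\mathcal H_d)$ or $(\mathcal H_d+i\nu)^{-1}$. The coefficients are random scalars. By (3), their absolute values weighted by $\|G\|$ have total mass $\lesssim1$.

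Split $G=G\Pi'+G(1-\Pi')$. The first part contributes $O(\omega_0/N)$, because $\|\Pi'\tilde f_r\Pi'\|\lesssim\sqrt{\omega_0/N}$ by (22) and (23).

For the second part put $\Phi(U)=\tilde f_sG(1-\Pi')\tilde f_r$. Its Lipschitz constant is $\lesssim\|G\|/N$, so
$$\|\Pi'(\Phi-\mathbb E\Phi)\Pi'\|\lesssim\|G\|\,\omega_0^{1/2}/N.$$
For the resolvents we need this only with $1/|\nu|$ in place of $\|G\|$. In that form it holds for all $\nu$ at once by a polynomial net, since $\nu(\mathcal H_d+i\nu)^{-1}$ is 1-Lipschitz in $1/\nu\in[-N,N]$.

For $U'\in\mathcal G'$ we have $\Phi(UU')=U'^\dagger\Phi(U)U'$. Thus $\mathbb E\Phi$ commutes with $\mathcal G'$. We conclude that
$$\Pi'\Sigma\Pi'=Y+O(N^{-7/5}),\tag{24}$$
where the random matrix $Y$ commutes with $\mathcal G'$.

The left side of (24) is a BdG matrix of the given class on $k$ orbitals. Up to a factor $i$, such matrices form ${\rm so}(4k)$, ${\rm sp}(2k)$, or the tangent space of ${\rm SO}(4k)/{\rm U}(2k)$ or ${\rm Sp}(2k)/{\rm U}(k)$. None of these contains a nonzero $\mathcal G'$-invariant vector.

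Averaging (24) over conjugation by $\mathcal G'$ therefore annihilates the left side and fixes $Y$. So $Y=O(N^{-7/5})$, and then $\Pi'\Sigma\Pi'=O(N^{-7/5})$. This proves (A3) and completes the proof of Theorem 1. ∎

## VIII. Conclusions

For the closed Gaussian Andreev dot with a positive semidefinite interaction of up to $N^c$ level spacings, the Coulomb repulsion does not destroy the four classes. Their zero-energy statistics describes the exact low-lying spectrum of the interacting system. Low-energy states evolve freely for any time small compared with $N^{1/100}$ Heisenberg times. The modes that are not slow form a single correlated state $\xi$, which is the same for all low-lying excitations to the stated accuracy.

Several questions remain open.

(i) The exponents are not optimized, and we obtain only a lower bound on the coherence time. The proof does not reach charging energies comparable to the band width, and it does not locate the onset of Coulomb blockade.

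(ii) Attractive interactions and on-site repulsion of order one are not covered.

(iii) Theorem 2 is deterministic, but we verified its hypotheses only for the invariant ensembles. Weak or nonrandom pairing fields require a separate verification.

(iv) We have not treated transport through open leads.

## Appendix: Bounds on Fermion Bilinears

We prove Lemma 1. Bounds of the type in parts 1 and 2 are standard; compare [6,7]. Write $d\Gamma(d)=\sum d_{jk}a_j^\dagger a_k$ and $\mathcal N=d\Gamma(1)$. By (A1), $\mathcal N\le LN\sigma+H_0/\sigma$ for $\sigma\ge1/N$. Choosing $\sigma=\sqrt{K/N}$ on each eigenspace of $K$ gives
$$\mathcal N\lesssim\sqrt{NK}.\tag{25}$$

*Part 1.* We have $Y=d\Gamma(d)+B(h)^\dagger+B(h')$, where $d,h,h'$ are read off from the blocks of $m(Y)$. Both $d\Gamma(d)$ and $B(h)$ have the form $\sum_k\psi(u_k)a_k$. For positive weights $w_k$, Cauchy–Schwarz gives
$$\Big\|\sum_k\psi(u_k)a_k\Psi\Big\|^2\le\sum_k\frac{\|u_k\|^2}{w_k}\,\langle\Psi,d\Gamma(w)\Psi\rangle.\tag{26}$$
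The anticommutation relations give $[B(h),B(h)^\dagger]\le\|h\|^2$, which handles $B(h)^\dagger$. Take $w=1$ and use (25).

*Part 2.* Take $w_k=\lambda_k+1/N$ in (26). For $j<k$ we have $\lambda_j+\lambda_k\le2\lambda_k$, and $d\Gamma(w)\lesssim K$. Hence
$$\|B(h)K^{-1/2}\|+\|B(h)^\dagger K^{-1/2}\|\lesssim\|(\Omega+1/N)^{-1/2}h\|.$$

*Part 3.* Write
$$\phi_r=\langle0|\phi_r|0\rangle+B(b_r)+B(b_r)^\dagger+d\Gamma(d),\qquad d_{jk}=\langle e_j,f_re_k\rangle.$$
We have $\|(\Omega+1/N)^{-1/2}b_r\|\lesssim1$ and $\|d\Gamma(d)\Psi\|\le\|d\|\,\|\mathcal N\Psi\|$. With part 2 and (25), this gives $\|\phi_rK^{-1/2}\|\lesssim1$.

For the sharper bound on $d\Gamma(d)$, put $w=N^{-1/4}\lambda+N^{-3/4}$. Split the modes into the block $\lambda_j\le N^{-1/2}$ and dyadic shells above it. Between two blocks whose larger scale is $\sigma$, the norm of $d$ is $\lesssim\sqrt{\sigma/N}$. The product of the minima of $w$ on these two blocks is at least $\sigma/2N$.

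Hence $\|w^{-1/2}dw^{-1/2}\|\lesssim1$, and so $d\otimes d\le L^Cw\otimes w$. Separating the one-body and two-body parts of the square,
$$d\Gamma(d)^2\le d\Gamma(d^2)+L^Cd\Gamma(w)^2\lesssim\mathcal N/N+(N^{-1/4}H_0+N^{-3/4}\mathcal N)^2\lesssim N^{-1/2}K^2.$$
Thus $d\Gamma(d)=\mathcal O(N^{-1/4})$.

*Part 4.* Part 3 gives $\|VK^{-1}\|\lesssim1$, so $0\le E_0\le\langle0|V|0\rangle\lesssim1$. Fix an integer $s\ge0$. Between unit windows of $K$ near the value $k$, the operator $V$ has norm $\lesssim k$, while $K^s=k^s+O(k^{s-1})$. Hence $\|[V,K^s]K^{-s}\|\lesssim1$. Since $K\le H+1$,
$$\begin{aligned}\|K^{s+1/2}\Psi\|^2&\le\langle K^s\Psi,K^s(H+1)\Psi\rangle+\langle K^s\Psi,[V,K^s]\Psi\rangle\\&\lesssim\|K^{s+1/2}\Psi\|\big(\|K^{s-1/2}(H+1)\Psi\|+\|K^{s-1/2}\Psi\|\big).\end{aligned}$$
The operator $H+1$ preserves the range of $P_4$ and has norm $\lesssim1$ there. So $\|K^{s+1/2}P_4\|\lesssim\|K^{s-1/2}P_4\|$. By induction, $\|K^mP_4\|\lesssim1$ for every fixed $m$, which proves the claim. ∎
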